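\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mm}{\mathit{mm}}

\title{Optimal Voucher Intervals in Biased School Admissions:\\
A Short Proof for the Pareto Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent{\bf Problem definition:} Faenza, Gupta, Vuorinen and Zhang study a
continuous assortative market in which student potentials are Pareto with
parameter $\alpha$, and a fraction $p$ of the students have their scores
multiplied by $\beta<1$. A limited supply of vouchers can undo this bias. Their
main theorem states that, for $p<1-\beta^\alpha$, an explicit interval of
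students minimizes the maximum mistreatment among all measurable sets within the
budget, uniquely up to null sets. Their proof classifies intervals into five
types, treats two budget regimes separately, and ends with an infinite iteration.

\noindent{\bf Methodology/results:} We give a self-contained proof of the full
theorem that needs none of these steps. Optimality and uniqueness both follow
from one inequality, applied to one student. In the same model, we show that the
known optimal interval for total mistreatment is optimal among all measurable
sets whenever $p<1/(1+\beta^\alpha)$. We also reprove the guarantees of the
proportional-to-mistreatment lottery, for $p\le1/2$ and under the original
conditions on the parameters and the budget.

\noindent{\bf Managerial implications:} In this model, with $p<1-\beta^\alpha$,
a planner loses nothing under either objective by giving deterministic vouchers
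to a single range of scores. Both optimal ranges solve the same equation, with
one coefficient changed.
\end{abstract}

\section{Introduction}

When admission to selective schools rests on a single test, unequal preparation
turns into unequal placement. Tutoring can narrow the gap, but it can rarely be
offered to everyone. Motivated by the Specialized High Schools of New York City,
\citet{FGVZ} ask which disadvantaged students should receive it. They find that,
in their model, help should go to a band of average performers, and they compute
the endpoints of this band.

The problem is not settled by serving the students who currently suffer most. A
student who receives help moves ahead of stronger disadvantaged students who do
not, and so increases their loss. Each voucher thus changes who needs the next
one. The purpose of this paper is to show that this feedback can be handled by
looking at a single well-chosen student.

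\subsection{Contributions}

We work throughout with Pareto potentials, a common multiplicative bias, and a
common ranking of schools. The \emph{mistreatment} of a student is the amount by
which bias worsens the rank of her school.

\begin{enumerate}
\item {\bf Maximum mistreatment:} Our main contribution is a short proof of
Theorem~\ref{thm:mm}, which is Theorem~4 of \citet{FGVZ}. We keep its hypothesis
$p<1-\beta^\alpha$ and obtain all of its conclusions: optimality among
measurable sets, uniqueness up to null sets, and the formulas for every budget.
The whole argument, starting from the definitions, is in
Appendix~\ref{app:mm}. Proposition~\ref{prop:sharp} uses the same argument to
find the optimal value when the hypothesis fails.

\item {\bf Total mistreatment:} Theorem~5 of \citet{FGVZ} finds the best
\emph{interval} for total mistreatment when $p<1-\beta^\alpha$ and $p<1/2$. We
replace its five-case computation by a rearrangement and one derivative. This
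gives optimality among all measurable sets, under the weaker hypothesis
$p<1/(1+\beta^\alpha)$ (Theorem~\ref{thm:auc}).

\item {\bf Randomized vouchers:} For completeness, we reprove Theorem~7 of
\citet{FGVZ} under its original hypotheses (Theorem~\ref{thm:prop}). Only the
argument for incentive compatibility is new here. It repairs an estimate in the
original proof.
\end{enumerate}

Section~\ref{sec:model} describes the market, and Section~\ref{sec:bias} gives
the formula for mistreatment. Sections~\ref{sec:det} and~\ref{sec:rand} state the
results on deterministic and randomized vouchers, and Section~\ref{sec:disc}
concludes. Proofs are in the appendices. None of them invokes a result of
\citet{FGVZ}.

\subsection{Related Work}

The multiplicative model of bias is due to \citet{KR}. It has been studied for
rankings by \citet{CMV}, and for selection by several institutions by
\citet{CKVX}. These papers intervene through constraints on the selection.
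\citet{KV} study how bias interacts with correlated evaluations. The voucher
problem and its optimal intervals are due to \citet{FGVZ}, and theirs is the only
earlier proof of Theorem~\ref{thm:mm} that we know.

That proof (their Appendix~C) first optimizes over intervals. It introduces a
lexicographic order on displacement functions, tabulates five types of intervals,
and compares the candidate with its competitors separately for large and small
budgets. It then reaches measurable sets through an infinite increasing sequence
of intervals that every optimal set must contain.

Several of our ingredients come from that paper. Proposition~\ref{prop:loss} is
the deterministic case of a formula for lotteries in its Appendix~F, and the
variable $Z^{-\alpha}$ appears in its Appendix~D. Equalizing mistreatment at the
two endpoints is used in its Appendices~C and~I. The observation that some
vouchers force others drives its iteration. What we add is to apply this
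observation once, at the point where the forced vouchers end. Doing so removes
the iteration and also the entire optimization over intervals that precedes it.

For Theorem~\ref{thm:auc} we slide the pieces of a set together. This is a
classical idea from the theory of rearrangement inequalities; see \citet{BLL}. We
prove the version we need directly.

\section{The matching market}\label{sec:model}

We recall the model of \citet{FGVZ}. Fix $\alpha>0$ and $\beta,p\in(0,1)$, and
write
\[
q=1-p,\qquad b=\beta^\alpha,\qquad r=\frac1b-1 .
\]
A unit mass of students consists of a group $G_1$ of mass $q$ and a disadvantaged
group $G_2$ of mass $p$. In each group the \emph{true potential} $Z$ satisfies
$\Pr(Z>z)=z^{-\alpha}$ for $z\ge1$. The \emph{perceived potential} is $\beta Z$
for a $G_2$ student without a voucher, and $Z$ for everyone else. Schools form
the interval $[0,1]$, with $0$ the best. The school of a student is the mass of
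students whose perceived potential exceeds hers.

\paragraph{Ranks:} We label a student by her \emph{true rank} $x=Z^{-\alpha}$,
which is her school in the absence of bias. Within each group, $x$ is uniform on
$[0,1]$; including the point $x=0$ affects nothing. Her \emph{perceived rank} is
the same function of her perceived potential. It equals $x/b$ if she is in $G_2$
and has no voucher, and $x$ otherwise. Smaller ranks are better. The ranks
$[u,v]$ correspond to the potentials $[v^{-1/\alpha},u^{-1/\alpha}]$, read as a
half-line when $u=0$.

\paragraph{Vouchers and objectives:} The planner gives vouchers to the $G_2$
students whose true ranks lie in a measurable set $S\subseteq[0,1]$. Given a
budget $c\in[0,1]$, the set is \emph{feasible} if its Lebesgue measure satisfies
$|S|\le c$. A student of true rank $x$ who attends school $s$ has
\emph{mistreatment} $(s-x)^+=\max\{s-x,0\}$. Let $m_S(x)$ be the mistreatment of
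the $G_2$ student of true rank $x$. The maximum and total mistreatment are
\[
\mm(S)=\sup_{x\in[0,1]}m_S(x),\qquad \sigma(S)=\int_0^1m_S(x)\,dx .
\]

\section{Impact of Bias and Vouchers on Students}\label{sec:bias}

A disadvantaged student of true rank $x$ can be overtaken only by students whose
true ranks lie in the window $W(x)=(x,x/b)\cap[0,1]$. Its length is
\[
h(x)=|W(x)|=\begin{cases} rx & \text{if } x\le b,\\ 1-x & \text{if } x\ge b.\end{cases}
\]

\begin{proposition}\label{prop:loss}
Students in $G_1$ and students with vouchers have zero mistreatment. For
$x\notin S$, the mistreatment $m_S(x)$ equals
\begin{equation}\label{eq:D}
D_S(x):=q\,h(x)+p\,|S\cap W(x)| .
\end{equation}
The function $D_S$ is continuous on all of $[0,1]$.
\end{proposition}

The proof is in Appendix~\ref{app:mm}. The first term of~\eqref{eq:D} is the harm
done by bias, and the second is the harm done by other students' vouchers. The
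graph of $h$ is a tent with its peak at $b$, so
\[
\mm(\emptyset)=q(1-b),\qquad \sigma(\emptyset)=\tfrac12q(1-b).
\]

\section{Optimal Deterministic Interventions}\label{sec:det}

\paragraph{Balanced intervals:} Suppose vouchers go to an interval $S=[u,u+c]$
that contains $b$. Then $D_S$ equals $q(1-c-u)$ at the right endpoint and
$qru+p\min\{ru,c\}$ at the left endpoint. The two values agree when $u$ solves
\begin{equation}\label{eq:bal}
q(1-c-u)=qru+\lambda\min\{ru,c\}
\end{equation}
with $\lambda=p$. We leave $\lambda$ free because total mistreatment leads to the
same equation with $\lambda=p(1-b)$.

\begin{lemma}\label{lem:bal}
Let $\lambda\ge0$ and $c\in[0,1]$. Equation~\eqref{eq:bal} has a unique solution
$u$, and $0\le u\le b(1-c)$. If $c>0$ and $\lambda<qr$, then $u+c>b$. With
$c_\lambda=\frac{q(1-b)}{q+(q+\lambda)(1-b)}$, we have
\begin{align*}
ru\le c\quad\text{and}\quad u&=\frac{qb(1-c)}{q+\lambda(1-b)} &&\text{if } c\ge c_\lambda,\\
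ru\ge c\quad\text{and}\quad u&=\frac bq\bigl(q(1-c)-\lambda c\bigr) &&\text{if } c\le c_\lambda .
\end{align*}
\end{lemma}

\paragraph{Maximum mistreatment:} We can now state the main theorem.

\begin{theorem}[Faenza, Gupta, Vuorinen and Zhang]\label{thm:mm}
Assume $p<1-\beta^\alpha$ and let $c\in[0,1]$. The interval of ranks $I=[u,v]$
given below, that is, the interval of potentials
$[Z_1^*,Z_2^*]=[v^{-1/\alpha},u^{-1/\alpha}]$, minimizes $\mm$ among all feasible
sets. Every other minimizer differs from it by a null set.
\begin{enumerate}
\item[(i)] If $c\ge\frac{q(1-b)}{q+1-b}$, then
\[
u=\frac{q(1-c)}{1/b-p},\qquad v=\frac{q+rc}{1/b-p},\qquad
\mm(I)=q(1-b)\frac{1-c}{1-pb}.
\]
\item[(ii)] If $c\le\frac{q(1-b)}{q+1-b}$, then
\[
u=\frac{(q-c)b}{q},\qquad v=u+c,\qquad \mm(I)=(q-c)(1-b)+pc .
\]
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:bal} and Theorem~\ref{thm:mm} are proved in Appendix~\ref{app:mm}.
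The idea is as follows. Take any feasible set that does as well as $I$. Move from
$v$ towards better ranks, and stop at the first student $w$ who could go without
a voucher and lose at most $\mm(I)$. Everyone passed on the way holds a voucher,
so the budget gives $w\ge u$. Those same vouchers harm $w$, and this gives
$w\le u$.

The argument also shows what happens without the assumption on $p$; see
Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Assume $p\ge1-\beta^\alpha$. If $c>pb$, the conclusions of Theorem~\ref{thm:mm}
hold, with the formulas in~(i). If $c\le pb$, the empty set minimizes $\mm$.
\end{proposition}

\paragraph{Total mistreatment:} The formulas in the next theorem are those of
\citet{FGVZ}. The extension to measurable sets and to a wider range of $p$ is, to
our knowledge, new. Each of their conditions $p<1-b$ and $p<1/2$ implies
$p<1/(1+b)$.

\begin{theorem}\label{thm:auc}
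Assume $p<1/(1+\beta^\alpha)$ and let $c\in(0,1]$. The interval $I=[u,u+c]$ given
below minimizes $\sigma$ among all feasible sets, uniquely up to null sets. In
particular, it is the only optimal closed interval.
\begin{enumerate}
\item[(i)] If $c\ge\frac{q(1-b)}{2-p-b-pb+pb^2}$, then
\[
u=\frac{q(1-c)}{pb+1/b-2p},\qquad
\sigma(I)=\frac{q(1-b)}2\cdot\frac{(1/b-p)(1-c)^2}{pb+1/b-2p}.
\]
\item[(ii)] If $c\le\frac{q(1-b)}{2-p-b-pb+pb^2}$, then
\[
u=\frac{b(q-c+pbc)}q,\qquad
\sigma(I)=\frac{q(1-c)^2}2-\frac b2\left(\frac{(q-c+pbc)^2}q+pc^2\right).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:auc}.

\section{Randomized Voucher Distribution}\label{sec:rand}

A student who is slightly too strong for the voucher interval may gain by
underperforming. For this reason \citet{FGVZ} propose the
\emph{proportional-to-mistreatment} lottery. For $c\in(0,1/2]$, it gives a
voucher to the $G_2$ student of true rank $x$ with probability
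\[
\rho(x)=\frac{2c\,h(x)}{1-b},\qquad\text{so that}\qquad\int_0^1\rho=c .
\]
A student of perceived rank $y\in[0,1/b]$ then attends school
\[
R(y)=q\min\{y,1\}+p\int_0^{\min\{y,1\}}\rho+p\int_0^{by}(1-\rho).
\]
The expected school of the $G_2$ student of true rank $x$ is
\[
E(x)=\rho(x)R(x)+(1-\rho(x))R(x/b),
\]
and we put $\mm_\rho=\sup_x(E(x)-x)^+$. The lottery is \emph{incentive
compatible} if $E$ is nondecreasing. It is \emph{$K$-individually fair}, in the
spirit of \citet{DHPRZ}, if $Z\mapsto\rho(Z^{-\alpha})$ is $K$-Lipschitz on
$[1,\infty)$.

\begin{theorem}[Faenza, Gupta, Vuorinen and Zhang]\label{thm:prop}
Assume $p\le1/2$ and $c\in(0,1/2]$.
\begin{enumerate}
\item The lottery is $\frac{2c\alpha}{1-b}$-individually fair.
\item It is incentive compatible if $c\le\frac{q}{2(p(1-b)+qr)}$.
\item If $p<1-b$ and $1-\frac{p+1-b}{4p(1-b)}\le c\le\frac{q(1-b)}{q+1-b}$, then
$\mm_\rho\le\mm(S)$ for every feasible $S$.
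\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:prop}.

\section{Discussion}\label{sec:disc}

The hypotheses of Theorems~\ref{thm:mm} and~\ref{thm:auc} are the same
inequality, $\lambda<qr$, for $\lambda=p$ and $\lambda=p(1-b)$ respectively. In
the first case it has a direct meaning. Extend a short voucher interval around
$b$ to the left. The student at its left edge now suffers less from $G_1$, at
rate $qr$, and more from voucher holders, at rate $p$. The hypothesis says that
she gains on balance. Proposition~\ref{prop:sharp} shows that otherwise a small
budget cannot reduce the maximum mistreatment at all.

Our proofs use the Pareto assumption, which makes bias a linear map on ranks, and
the common ranking of schools. We make no claim about other distributions or
about heterogeneous preferences.

\appendix

\section{Proof of Theorem~\ref{thm:mm} and auxiliary facts}\label{app:mm}

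\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Nobody is perceived as better than she is. Hence a student perceived at her true
rank has only stronger students ahead of her, and is not mistreated.

A $G_2$ student $x\notin S$ is perceived at $x/b$. All students of true rank
$y<x$ remain ahead of her, and they have mass $x$. A student of true rank $y>x$
is ahead of her exactly when that student is perceived correctly and
$y\in W(x)$. These students have mass $q|W(x)|+p|S\cap W(x)|$. Finally, $D_S$ is
continuous because the endpoints of $W(x)$ are continuous in $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
The right side of~\eqref{eq:bal} minus the left side is
\[
\Phi(u)=qu/b+\lambda\min\{ru,c\}-q(1-c),
\]
which is continuous and strictly increasing on $\mathbb R$. The bounds on its
root follow from
\[
\Phi(0)\le0\le\Phi(b(1-c)),\qquad
\Phi(b-c)\le(\lambda-qr)c,\qquad
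\Phi(c/r)=q(c/c_\lambda-1).
\]
The last identity tells us which term attains the minimum at the root. Solving
the resulting linear equation gives the formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
If $c=0$, every feasible set is null and has $\mm=q(1-b)$, as claimed. Let $c>0$.
The hypothesis says that $qr-p=q/b-1>0$. Let $u$ solve~\eqref{eq:bal} with
$\lambda=p$, and put $v=u+c$ and $I=[u,v]$. By Lemma~\ref{lem:bal},
$0\le u<b<v\le1$. Let $M$ be the common value of the two sides
of~\eqref{eq:bal}:
\[
M=q(1-v)=qru+p\min\{ru,c\}.
\]

\emph{The interval achieves $M$.} For $x<u$ we have
$D_I(x)\le qrx+p\min\{rx,c\}\le M$. For $x>v$ we have $D_I(x)=q(1-x)<M$. Thus
$\mm(I)\le M$.

\emph{No other set does.} Let $S$ be feasible with $\mm(S)\le M$, so that $S$
contains every point where $D_S>M$. Let $w$ be the largest point of $[0,b]$ with
$D_S(w)\le M$. It exists because $D_S$ is continuous and $D_S(0)=0$. We have
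$D_S>M$ on $(w,b]$ by the choice of $w$, and on $[b,v)$ because
$D_S(x)\ge q(1-x)$ there. Hence
\[
(w,v)\subseteq S,
\]
and the budget gives $w\ge u$. The same inclusion, used in~\eqref{eq:D}, gives
\begin{equation}\label{eq:key}
M\ \ge\ D_S(w)\ \ge\ g(w),\qquad\text{where } g(t)=qrt+p\min\{rt,\,v-t\}.
\end{equation}
Now $g(u)=M$, and $g$ is strictly increasing, since its two slopes are $r$ and
$qr-p$. Therefore $w=u$. So $S$ contains $(u,v)$, which uses the whole budget,
and $S$ differs from $I$ by a null set.

Such a set has $\mm(S)=M$ exactly. Indeed, either $v=1$ and $M=0$, or almost
every $x>v$ lies outside $S$ and has mistreatment $q(1-x)$, which tends to $M$ as
$x\downarrow v$. So $M$ is the minimum, and $I$ is the only minimizer up to null
sets.

\emph{The formulas.} For $\lambda=p$ we have $c_\lambda=q(1-b)/(q+1-b)$. If
$c\ge c_\lambda$, Lemma~\ref{lem:bal} gives $u=qb(1-c)/(1-pb)$ and $M=ru$, which
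is~(i). If $c\le c_\lambda$, it gives $u=b(q-c)/q$ and $M=qru+pc$, which
is~(ii).
\end{proof}

If $\mm$ is defined by an essential supremum, the same proof applies with the
inclusions read up to null sets.

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We keep the notation of the previous proof. The hypothesis is now $q\le b$, or
equivalently $p\ge qr$.

Suppose $c>pb$. Since
$\frac1{c_p}=\frac1q+\frac1{1-b}\ge\frac1{b(1-b)}\ge\frac1{pb}$, we have $c>c_p$.
So $u=qb(1-c)/(1-pb)$ and
\[
v-b=\frac{(1-b)(c-pb)}{1-pb}>0 .
\]
The function $g$ is concave, with $g(u)=M$ and $g(b)\ge q(1-b)>M$. Hence $g>M$ on
$(u,b]$. The proof of Theorem~\ref{thm:mm} needed its hypothesis only for this
fact and for $v>b$, so its conclusions hold.

Suppose $c\le pb$, and that some feasible $S$ has $M':=\mm(S)<q(1-b)$. Put
$v'=1-M'/q>b$, and let $w$ be the largest point of $[0,b]$ with $D_S(w)\le M'$.
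As before, $(w,v')\subseteq S$. Thus $w>b-c\ge qb$, and
\[
M'\ge D_S(w)\ge\min\{rw,\ qrw+p(b-w)\}\ge qrb=q(1-b),
\]
a contradiction. \qed

\section{Proof of Theorem~\ref{thm:auc}}\label{app:auc}

Put $\lambda=p(1-b)=pbr$. The hypothesis says that $pb<q$, that is,
$\lambda<qr$. For $y\le1$ we have $y\in W(x)$ exactly when $by<x<y$. So
Proposition~\ref{prop:loss} and Fubini's theorem give
\begin{equation}\label{eq:sigma}
\sigma(S)=q\int_{[0,1]\setminus S}h+p\int_S\bigl|(by,y)\setminus S\bigr|\,dy
=\sigma(\emptyset)-\int_S\varphi-pP(S),
\end{equation}
where $\varphi(y)=qh(y)-\lambda y$ and $P(S)$ is the area of
$\{(x,y)\in S^2:by\le x\le y\}$. The function $\varphi$ increases strictly from
$0$ on $[0,b]$ and decreases strictly on $[b,1]$.

\paragraph{Closing the gaps:} Let $S$ be feasible, and define
$\pi(x)=b+\int_b^x\mathbf 1_S$. This map is nondecreasing and $1$-Lipschitz, and
it fixes $b$, so $\pi(x)$ lies between $x$ and $b$. Since $\pi'=\mathbf 1_S$
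almost everywhere, it carries Lebesgue measure on $S$ to Lebesgue measure on the
interval $J=[\pi(0),\pi(1)]$. This interval contains $b$ and has length $|S|$.

As $\varphi(\pi(x))\ge\varphi(x)$, we get $\int_J\varphi\ge\int_S\varphi$.
Equality forces $\pi(x)=x$ for almost every $x\in S$, and then $S=J$ up to a null
set.

The map $\pi$ also preserves the relation $by\le x\le y$. If $x\ge b$, then
$b\pi(y)\le b\le\pi(x)$. If $x<b$, then
\[
\pi(y)-\pi(x)\le y-x\le rx\le r\pi(x),
\]
which again gives $b\pi(y)\le\pi(x)$. Hence $P(J)\ge P(S)$. By~\eqref{eq:sigma},
$\sigma(J)\le\sigma(S)$, strictly unless $S=J$ up to a null set.

\paragraph{Spending the budget:} If $|J|<c$, extend $J$ to the left. This
strictly decreases $\sigma$, since $\varphi>0$ on $(0,b]$ and $P$ cannot
decrease. If the left endpoint reaches $0$, continue to the right. This also
strictly decreases $\sigma$, since $\sigma([0,t])=q(1-t)^2/2$ for $t\ge b$. It
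remains to compare the intervals $[t,t+c]\subseteq[0,1]$ that contain $b$.

\paragraph{Placing the interval:} For such an interval, the first expression
in~\eqref{eq:sigma}, with $y=t+s$, equals
\[
f(t)=\frac{qrt^2}2+\frac{q(1-c-t)^2}2+pb\int_0^c(rt-s)^+\,ds .
\]
Therefore
\[
f'(t)=qrt-q(1-c-t)+\lambda\min\{rt,c\}=\Phi(t),
\]
which is strictly increasing. So $f$ has its unique minimum at the solution $u$
of~\eqref{eq:bal}. By Lemma~\ref{lem:bal}, $[u,u+c]$ lies in $[0,1]$ and contains
$b$. This proves optimality and uniqueness, and the lemma gives the stated
threshold and values of $u$.

Finally we evaluate $f(u)$. If $ru\le c$, then $q(1-c-u)=(q+\lambda)ru$, and
\[
f(u)=\tfrac12(q+\lambda)ru^2+\tfrac12q(1-c-u)^2=\tfrac12(q+\lambda)ru(1-c).
\]
Since $q+\lambda=1-pb$, this is~(i). If $ru\ge c$, then $q(1-c)-\lambda c=qu/b$,
and
\[
f(u)=\frac{qu^2}{2b}-u\bigl(q(1-c)-\lambda c\bigr)+\frac{q(1-c)^2-pbc^2}2
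=\frac{q(1-c)^2-pbc^2}2-\frac{qu^2}{2b},
\]
which is~(ii). \qed

\section{Proof of Theorem~\ref{thm:prop}}\label{app:prop}

Parts 1 and 3 follow the arguments of \citet{FGVZ}, written in ranks. Put
$k=2c=\max\rho\le1$. The definition of $R$ gives
\begin{equation}\label{eq:R}
R(x)=x-p\int_{bx}^x(1-\rho),\qquad R(x/b)=x+qh(x)+p\int_{W(x)}\rho .
\end{equation}
All functions differentiated below are continuous and piecewise continuously
differentiable.

\paragraph{Part 1:} We have $|dx/dZ|\le\alpha x$ and $|xh'(x)|\le1$. Hence
$|d\rho/dZ|\le k\alpha/(1-b)$.

\paragraph{Part 2:} Write $s=\rho(x)$ and $L=R(x/b)-R(x)\ge0$. Then
\[
E'(x)=sR'(x)+(1-s)R'(x/b)/b-\rho'(x)L .
\]
For $x>b$ we have $\rho'(x)<0$, so $E'(x)\ge0$. Let $x<b$, so that $s=kx/b$. The
hypothesis is $k(qr+p(1-b))\le q$, which in particular gives $kr\le1$.
By~\eqref{eq:R},\footnote{The corresponding estimate in Appendix~F of
\citet{FGVZ} has no term $pkrx$. That estimate requires
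$\int_{W(x)}\rho\le\int_{bx}^x\rho$, which fails for this lottery when
$0<x<b^2$. The argument here shows that their conclusion is nevertheless
correct.}
\[
L\le\bigl(qr+p(1-b)\bigr)x+pkrx,\qquad\text{so}\qquad\rho'(x)L\le q+pkrs .
\]
For $y<1$ we have $R'(y)=q+p\rho(y)+pb(1-\rho(by))$. Hence $R'(x)\ge q+ps$ and
$R'(x/b)/b\ge q+qr+p(1-s)$. Using $kr\le1$ and $pk\le p\le q$, we conclude that
\begin{align*}
E'(x)&\ge p\bigl(s^2+(1-s)^2\bigr)+qr(1-s)-pkrs\\
&\ge pkr\bigl(s^2+(1-s)^2+1-2s\bigr)=2pkr(1-s)^2\ge0 .
\end{align*}

\paragraph{Part 3:} Put $a=1-b$. By~\eqref{eq:R},
$E(x)-x\le(1-\rho(x))(q+pk)h(x)$. Writing $h(x)=at$, we get
\[
\mm_\rho\le B:=a(q+2pc)\max_{0\le t\le1}t(1-2ct).
\]
The maximum is $1-2c$ for $c\le1/4$, and $1/(8c)$ for $c\ge1/4$. By
Theorem~\ref{thm:mm}(ii), it suffices to show that $\Delta(c)=(q-c)a+pc-B$ is
nonnegative. For $c\le1/4$,
\[
\Delta(c)=c\bigl(a+p-4pa(1-c)\bigr),
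\]
which is nonnegative by the assumed lower bound on $c$. On $[1/4,1/2]$ the
function $\Delta$ is concave, and its values at the endpoints are
$\frac14(a(1-2p)+pb)$ and $\frac14(a(1-2p)+2pb)$. Both are nonnegative because
$p\le1/2$. \qed

\end{document}
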